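\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{{\rm tr}}
\newcommand{\E}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Mean Vector Testing for High-Dimensional Observations with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Mean vector tests in high dimension detect alternatives much smaller than the error of the sample mean. We determine how much independence this requires. The $n$ observations are $p$-dimensional, with a common mean $\mu$ and covariance matrices bounded by the identity. All that is known about their dependence is a list of subsets within which they are mutually independent. For every such list, when $p\to\infty$ and $n\le p^{1/7}$, the smallest detectable $\|\mu\|^2$ lies between two explicit constants times $\sqrt{p/\vartheta}$. Here $\vartheta$ is the Lov\'asz number of a graph on pairs of observations, and it involves only the subsets of size at most four. The lower bound holds even if each listed subset is exactly an i.i.d.\ Gaussian sample. For $k$-wise independent observations we obtain the rate for all $n$ and $p$. It is $\min(p/n,\sqrt p)$ for $k=2$, $\min(p/n,\sqrt{p/n})$ for $k=3$, and $\sqrt p/n$ for $k\ge4$. We also obtain the rate under any list of martingale-type conditions when $p>36n^2$.
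\end{abstract}

\section{Introduction}

When the dimension is large, a mean vector can be tested much more accurately than it can be estimated. Let $X_1,\ldots,X_n$ be $p$-dimensional random vectors with mean $\mu$, and consider
\begin{equation}\label{eq:hyp}
\mathcal H_0:\mu=0\qquad\mbox{versus}\qquad\mathcal H_A:\mu\ne0 .
\end{equation}
For i.i.d.\ observations with covariance matrix $\Sigma$, the tests of \citet{bai} and \citet{chen} average the inner products $X_i^\top X_j$, $i\neq j$. Under regularity conditions their power at level $\alpha$ is asymptotically
\begin{equation}\label{eq:power}
\Phi\left(-z_\alpha+\frac{n\|\mu\|^2}{\sqrt{2\tr(\Sigma^2)}}\right).
\end{equation}
For $\Sigma=I_p$ they detect $\|\mu\|^2$ of order $\sqrt p/n$, which is optimal \citep{baraud}. The squared error of the sample mean is $p/n$.

\citet{ayyala} extended \eqref{eq:power} to $M$-dependent stationary Gaussian observations. Their proof treated block sums of inner products as independent. \citet{cho} pointed out that these sums are only uncorrelated, and gave a martingale proof which rests on the mutual independence of the block means. Later tests allow nonlinear causal processes \citep{wangshao}, more general weak dependence \citep{zhang} and dynamic factors \citep{wangfeng}. Each of these works imposes sufficient conditions on the joint law of the sample.

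The gap found by \citet{cho} raises the converse question of how much independence is necessary. For the sample mean, uncorrelated observations are as good as independent ones. It is not clear whether this is so for testing, that is, whether weakening independence only invalidates a proof or whether it lowers the power of every test.

In this article we answer the question in the minimax sense, for observations whose covariance matrices are bounded by $I_p$. We assume only that the observations in each member of a given family $\cK$ of index sets are mutually independent. This covers $M$-dependence, dependency graphs and $k$-wise independence. The results are as follows.
\begin{enumerate}
\item For every $\cK$, if $p\to\infty$ and $n\le p^{1/7}$, the smallest detectable $\|\mu\|^2$ lies between two explicit multiples of $\sqrt{p/\vartheta}$. The multiples are about $3.29$ and $6$ when both error probabilities are $0.05$. The number $\vartheta$ is the value of a semidefinite program involving only the members of $\cK$ of size at most four. Thus a weighted average of inner products is always rate optimal in this range, and independence of five or more observations never improves the rate.
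\item Under $k$-wise independence, and its $M$-dependent version, we find the rate for all $n$ and $p$. There are three different rates, for $k=2$, $k=3$ and $k\ge4$. In particular, if $p=O(n)$, testing with three-wise independent observations is as hard as estimation.
\item For $k$-wise independent observations with a common Gaussian marginal law, with $n\to\infty$, $n\le p^{1/7}$ and error probabilities below $1/2$, the detection boundary given by \eqref{eq:power} is attainable if and only if $k\to\infty$. For $3\le k\le7$ we find the exact constant.
\item If independence is replaced by an arbitrary list of conditions on conditional means and covariances, a second semidefinite program gives the rate for all $p>36n^2$.
\end{enumerate}

The main work is in the lower bounds. The key step, Proposition \ref{prop:lift}, shows that in high dimension the inner products can be given essentially any joint law which is correct on each member of $\cK$, while each such subsample remains exactly i.i.d.\ Gaussian.

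Several ingredients are known. Four-wise independence has long been used to control the variance of a quadratic form \citep{alon}. The central limit theorem can fail under pairwise or three-wise independence \citep{janson88,boglioni}, and \citet{benjamini} relate $k$-wise independence to the moment problem. \citet{janson04} and \citet{gradwohl} give tail bounds for sums under assumptions of our type. These results concern particular statistics, and we are not aware of earlier minimax rates for \eqref{eq:hyp} under limited independence. We use the duality theorem of \citet{lovasz}, a pointwise form of the Gaussian approximation of Wishart matrices \citep{jiang,bubeck}, and a correction argument modelled on \citet{odonnellzhao}.

Section \ref{sec:general} treats a general family $\cK$, and Section \ref{sec:kwise} gives the rates under $k$-wise independence. Exact constants are derived in Section \ref{sec:power}. Martingale-type conditions are considered in Section \ref{sec:mart}.

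\section{General independence structures}\label{sec:general}

\subsection{Assumptions and notations}

Let $\cK$ be a family of subsets of $\{1,\ldots,n\}$ which is closed under taking subsets and contains all singletons and at least one pair. We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a:ind} For every $S\in\cK$, the vectors $X_i$, $i\in S$, are mutually independent.
\item\label{a:mom} $\E(X_i)=\mu$ and $\Cov(X_i)\preceq I_p$ for all $i$.
\item\label{a:gau} All $X_i$ have the same Gaussian distribution.
\item\label{a:dim} $p\to\infty$ and $n\le p^{1/7}$, where $n$ and $\cK$ may vary with $p$.
\end{enumerate}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation of a model is the infimum of the $r$ for which some test, possibly randomized, has size at most $\alpha$ under all laws in the model with $\mu=0$, and power at least $1-\beta$ under all laws with $\|\mu\|^2\ge r$. We write $\rho^2$ for the model \ref{a:ind}--\ref{a:mom} and $\rho_G^2$ for the model \ref{a:ind}--\ref{a:gau}, so that $\rho_G^2\le\rho^2$. Put
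\[
z_\alpha=\Phi^{-1}(1-\alpha),\qquad \kappa=\{(1-\alpha-\beta)(\alpha^{-1}+\beta^{-1})\}^{1/2}.
\]
The vector of ones is $\one$, $J=\one\one^\top$, and $d=p-1$ throughout. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ lies between positive constants depending only on $\alpha$ and $\beta$.

Let $\cE$ be the set of pairs $e=\{i,j\}$ in $\cK$. For matrices $B$ indexed by $\cE$, define
\begin{equation}\label{eq:theta}
\vartheta=\max\left\{\one^\top B\one:\ B\succeq0,\ \tr(B)=1,\ B_{ef}=0\mbox{ if }e\cup f\notin\cK\right\}.
\end{equation}
This is the Lov\'asz number of the graph on $\cE$ in which $e$ and $f$ are adjacent if $e\cup f\notin\cK$. It satisfies $1\le\vartheta\le|\cE|$. By Theorems 3 and 4 of \citet{lovasz}, there is a symmetric matrix $A$ with largest eigenvalue $\vartheta$ such that $A_{ef}=1$ whenever $e\cup f\in\cK$. Hence $C=I+(J-A)/\vartheta$ satisfies
\begin{equation}\label{eq:dual}
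C\succeq J/\vartheta,\qquad C_{ee}=1,\qquad C_{ef}=0\ \mbox{ if }e\ne f\mbox{ and }e\cup f\in\cK .
\end{equation}

We use two facts on rotations. Let $X$ be the $n\times p$ matrix with rows $X_i^\top$. All our models, and $\|\mu\|$, are invariant under $X\mapsto XO$ for orthogonal $O$. Averaging a test over the Haar measure gives a function of $XX^\top$ and does not increase its maximal error probabilities. In lower bounds we therefore consider only functions of $XX^\top$.

Next, let $W\succeq0$ be a random $n\times n$ matrix, let $d\ge n$, and let $O$ consist of $n$ rows of an independent Haar orthogonal matrix of order $d$. We call the rows of $W^{1/2}O$ the \emph{isotropic vectors with Gram matrix} $W$. The joint law of those indexed by a set $S$ is rotation invariant, so it is determined by the law of the submatrix $W_{SS}$.

\subsection{Main theorem}

For a maximizer $B$ in \eqref{eq:theta}, the test statistic is
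\[
U=\sum_{e=\{i,j\}\in\cE}B_{ee}X_i^\top X_j .
\]

\begin{theorem}\label{thm:main}
For all $n$, $p$ and $\cK$, a test based on $U$ gives $\rho\le\kappa^{1/2}(p/\vartheta)^{1/4}+2K$, where $K$ depends only on $\alpha$ and $\beta$. Under \ref{a:dim},
\begin{equation}\label{eq:main}
z_\alpha+z_\beta-o(1)\ \le\ \frac{\rho_G^2}{\sqrt{p/\vartheta}}\ \le\ \frac{\rho^2}{\sqrt{p/\vartheta}}\ \le\ \kappa+o(1).
\end{equation}
\end{theorem}

Thus $\vartheta$ is the effective number of pairs of observations. It equals $\binom n2$ for an independent sample. Theorem \ref{thm:power} will show that neither constant in \eqref{eq:main} can be improved when $\alpha,\beta<1/2$.

\subsection{Proof of the upper bound}

The first lemma is a randomized form of Cantelli's inequality.

\begin{lemma}[testing with two moments]\label{lem:two}
Suppose that, under every law in a model, a statistic $U$ has mean $\|\mu\|^2$ and standard deviation at most $a+b\|\mu\|$, where $a>0$ and $b\ge0$. Then the minimax separation is at most $(\sqrt{\kappa a}+Kb)^2$, where $K$ depends only on $\alpha$ and $\beta$.
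\end{lemma}

\begin{proof}
Put $c_0=\kappa\beta/(\alpha+\beta)$, $c_1=\kappa-c_0$, $l=-1/c_0$ and $u=\kappa+1/c_1$. Then $u-l=\kappa/(1-\alpha-\beta)$. Let $\varphi$ be the distribution function of the triangular law on $[l,u]$ with mode $c_0$. For all real $t$,
\[
\varphi(t)\le\frac{(t-l)^2}{(u-l)(c_0-l)},\qquad 1-\varphi(t)\le\frac{(u-t)^2}{(u-l)(u-c_0)} .
\]
If $\xi$ has mean zero and variance at most one, it follows that
\[
\E\varphi(\xi)\le\frac1{c_0(u-l)}=\alpha,\qquad \E\{1-\varphi(\kappa+\xi)\}\le\frac1{c_1(u-l)}=\beta .
\]
Reject with probability $\varphi(U/a)$. The size is at most $\alpha$. Let $K=\kappa-l$ and $\|\mu\|\ge\sqrt{\kappa a}+Kb$. Write $U/a=\theta+\sigma\xi$, with $\theta=\|\mu\|^2/a$, $\sigma=1+b\|\mu\|/a$ and $\xi$ as above. Since $\theta-\kappa\ge K(\sigma-1)$, we have $\theta+\sigma\xi\ge\k\kappa+\xi$ whenever $\kappa+\xi\ge l$. Therefore $\varphi(U/a)\ge\varphi(\kappa+\xi)$, and the power is at least $1-\beta$.
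\end{proof}

For any vector $x$, the matrix $(x_eB_{ef}x_f)$ satisfies the constraints in \eqref{eq:theta} up to normalization. Hence $x^\top Bx\le\vartheta\sum_e B_{ee}x_e^2$. Equality holds at $x=\one$, so $(B\one)_e=\vartheta B_{ee}$.

Let $Z_i=X_i-\mu$ and $y_e=Z_i^\top Z_j$ for $e=\{i,j\}$. Then $\E(y_e)=0$ and $\E(y_e^2)\le p$, and $\E(y_ey_f)=0$ if $e\neq f$ and $e\cup f\in\cK$. By the Cauchy--Schwarz inequality,
\[
\E\Big(\sum_eB_{ee}y_e\Big)^2=\frac{\E(\one^\top By)^2}{\vartheta^2}\le\frac{\E(y^\top By)}{\vartheta}\le\frac p\vartheta .
\]
The rest of $U-\|\mu\|^2$ is $\sum_eB_{ee}\mu^\top(Z_i+Z_j)$, which has mean zero and standard deviation at most $2\|\mu\|$. Lemma \ref{lem:two} with $a=\sqrt{p/\vartheta}$ and $b=2$ gives the first assertion of the theorem. The upper bound in \eqref{eq:main} follows because $p/\vartheta\ge p/n^2\to\infty$.

\subsection{Proof of the lower bound}

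Call a random vector $z=(z_e)_{e\in\cE}$ \emph{admissible} if, for every $S\in\cK$, the variables $z_e$ with $e\subset S$ are i.i.d.\ $N(0,1)$. For $x\in\R^{\cE}$, let $\Lambda(x)$ be the symmetric $n\times n$ matrix with entry $x_e$ at each pair $e\in\cE$ and zeros elsewhere.

\begin{proposition}\label{prop:lift}
Assume \ref{a:dim} and fix $\delta_0$. For every admissible $z$ and every $\delta\in[0,\delta_0]$, there is a sample satisfying \ref{a:ind}--\ref{a:gau} with $\|\mu\|^2=\delta\sqrt d$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:lift}
XX^\top=dI+\sqrt d\,\{\Lambda(z+\delta\one)+D\}.
\end{equation}
Here $D$ is a diagonal matrix, independent of $z$, whose law depends only on $n$ and $p$. The term $o(1)$ is uniform in $\cK$, $z$ and $\delta$.
\end{proposition}

To prove this we need a lemma. Let $V=(W_0-dI)/\sqrt d$, where $W_0$ is an $n\times n$ Wishart matrix with $d$ degrees of freedom and identity scale. Let $g(v)\propto\exp\{-\tr(v^2)/4\}$ be the density of a symmetric matrix with independent entries, $N(0,2)$ on the diagonal and $N(0,1)$ above it. Put $L=\log p$, and let $\nu$ be this law conditioned on all entries lying in $[-L,L]$. Note that $\nu$ is a product measure.

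\begin{lemma}[product component of the Wishart law]\label{lem:wishart}
Under \ref{a:dim} there are numbers $\omega=\omega_p<1$, tending to one, such that the law of $cV$ is at least $\omega\nu$ for all $c\in[1-\delta_0/\sqrt d,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:wishart}]
Let $q$ be the density of $V$. On the box $\max_{ij}|v_{ij}|\le2L$, the Frobenius norm of $v$ is at most $2nL=o(\sqrt d)$. Taylor's formula gives, uniformly on the box,
\begin{align*}
\log q(v)&={\rm const}+\frac{d-n-1}2\log\det\Big(I+\frac v{\sqrt d}\Big)-\frac{\sqrt d}2\tr(v)\\
&={\rm const}-\frac14\tr(v^2)+O\Big(\frac{n^3L^3}{\sqrt d}\Big).
\end{align*}
The remainder tends to zero. By Bernstein's inequality and a union bound, the box has probability $1-o(1)$ under both $q$ and $g$. Integrating over it shows that $q=\{1+o(1)\}g$ there, uniformly. If $\max_{ij}|v_{ij}|\le L$, the density of $cV$ at $v$ is at least $q(v/c)$. This equals $\{1+o(1)\}g(v)$, since $(c^{-2}-1)\tr(v^2)=O(n^2L^2/\sqrt d)$. Finally, the density of $\nu$ at such $v$ is $\{1+o(1)\}g(v)$.
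\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lift}]
Let $c=1-\delta/\sqrt d$. Put $\tilde z_e=z_e$ if $|z_e|\le L$, and otherwise draw $\tilde z_e$ independently from $N(0,1)$ conditioned on $[-L,L]$. Then $\tilde z=z$ with probability $1-o(1)$. Let $D$ be distributed as the diagonal under $\nu$, independently of everything else, and put
\[
Y'=\Lambda(\tilde z+\delta\one)+D-\delta(J-I).
\]
If $S\in\cK$, all pairs in $S$ belong to $\cE$. By admissibility, $Y'_{SS}$ has the same law as the corresponding submatrix under $\nu$.

Let $Y=Y'$ with probability $\omega$. Otherwise draw $Y$ from $\{{\rm law}(cV)-\omega\nu\}/(1-\omega)$, which is a probability measure by Lemma \ref{lem:wishart}. Then $Y_{SS}$ has \emph{exactly} the law of $cV_{SS}$ for every $S\in\cK$. The matrix $W=cdI+\sqrt d\,Y$ is positive semidefinite for large $p$. In the first case this holds because $Y'$ has norm at most $nL$. In the second case the law of $W$ is absolutely continuous with respect to that of $cW_0$.

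Let $X_1',\ldots,X_n'\in\R^d$ be the isotropic vectors with Gram matrix $W$. For $S\in\cK$ the matrix $W_{SS}$ is Wishart with scale $cI$, so the $X_i'$, $i\in S$, are i.i.d.\ $N(0,cI_d)$. Hence $X_i=(\delta^{1/2}d^{1/4},X_i')$ satisfies \ref{a:ind}--\ref{a:gau}. Its Gram matrix is $W+\delta\sqrt d\,J$, which equals \eqref{eq:lift} when $Y=Y'$ and $\tilde z=z$.
\end{proof}

We now complete the proof of Theorem \ref{thm:main}. With $C$ as in \eqref{eq:dual}, let $z=\vartheta^{-1/2}\xi\one+z'$, where $\xi$ is $N(0,1)$, $z'$ is $N(0,C-J/\vartheta)$, and the two are independent. The vector $z$ is Gaussian with covariance matrix $C$, so it is admissible.

Suppose that $\rho_G^2<\theta\sqrt{d/\vartheta}$ along a subsequence, for a fixed $\theta$. Apply Proposition \ref{prop:lift} with $\delta=0$ and with $\delta=\theta/\sqrt\vartheta$. The right side of \eqref{eq:lift} is a function of $\xi$, or of $\xi+\theta$ respectively, and of independent variables whose law is the same in both cases. We obtain tests of $N(0,1)$ against $N(\theta,1)$ with error probabilities at most $\alpha+o(1)$ and $\beta+o(1)$. By the Neyman--Pearson lemma, $\theta\ge z_\alpha+z_\beta$. \qed

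\section{Rates under $k$-wise independence}\label{sec:kwise}

For $M\ge0$ and $k\ge2$, let $\cK$ consist of the sets of at most $k$ indices which are pairwise more than $M$ apart. An $M$-dependent process satisfies \ref{a:ind} for every $k$, and $M=0$ gives $k$-wise independence. No condition on the dimension is needed here.

\begin{theorem}\label{thm:rates}
Let $N=\lceil n/(M+1)\rceil\ge2$. For all $p\ge1$,
\[
\rho^2\asymp\begin{cases}\min\{p/N,\ \sqrt p\},&k=2,\\[2pt] \min\{p/N,\ \sqrt{p/N}\},&k=3,\\[2pt] \sqrt p/N,&k\ge4.\end{cases}
\]
\end{theorem}

In particular, when $p\ge n^2$, a pairwise independent sample of size $n$ gives the same rate as two observations. Heavy tails play no part. The lower bound for $k=3$ uses independent coordinates with values $\pm1$, and the further bound for $k=2$ uses uniform laws on spheres.

\begin{proof}
We may take $M=0$ and $n=N$. For upper bounds, keep every $(M+1)$th observation. For lower bounds, repeat each of $N$ observations $M+1$ times.

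\emph{Upper bounds.} Since $\E\|\bar X-\mu\|^2\le p/N$, Markov's inequality gives $\rho^2=O(p/N)$. Lemma \ref{lem:two} applied to $X_1^\top X_2$ gives $\rho^2=O(\sqrt p)$. The average of $X_i^\top X_j$ over $i\neq j$ equals $\|\mu\|^2+2\mu^\top\bar Z+\bar y$, and its linear term has standard deviation at most $2\|\mu\|/\sqrt N$. If $k\ge3$, each of the variables $(N-1)^{-1}\sum_{j\ne i}y_{\{i,j\}}$ has variance at most $p/(N-1)$, and so does their average $\bar y$. If $k\ge4$, all $y_e$ are uncorrelated and $\bar y$ has variance at most $p/\binom N2$. Lemma \ref{lem:two} gives the remaining upper bounds.

For the lower bounds it suffices to find a null law and a mixture of alternatives at total variation distance less than $1-\alpha-\beta$. Below, $c>0$ is a small constant depending on $\alpha$ and $\beta$.

\emph{Lower bound for $k\ge4$.} This is classical. Take i.i.d.\ $N(\mu,I_p)$ observations, with the coordinates of $\mu$ equal to $\pm\eta$ independently. The $\chi^2$ divergence from the null law is $\cosh^p(N\eta^2)-1$, which is small for $\eta^2=c/(N\sqrt p)$.

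\emph{Lower bound for $k=3$.} The columns of $X$ will be independent, with laws on $\{-1,1\}^N$. Let $\mathsf U$ be the uniform law on this set, and $\mathsf D$ the uniform law on $\{\one,-\one\}$. Choose distinct $u_1,\ldots,u_N\in\mathbb F_2^m$ with $2^m<2N$. Let $\mathsf L$ be the law of $x_j=(-1)^{b+a\cdot u_j}$, $1\le j\le N$, where $(a,b)$ is uniform on $\mathbb F_2^{m+1}$. Any three of the vectors $(u_j,1)$ are linearly independent, so the $x_j$ are three-wise independent and uniform. The same holds under $P_0=(\mathsf U+\mathsf L)/2$. The event $a=0$ shows that $P_0\ge\mathsf D/(4N)$.

Let $h_t(x)={\rm Im}\prod_{j}(1+\sqrt{-1}\,tx_j)$, and put $h=(8h_{t/2}-h_t)/(3t)$ with $t=N^{-1/2}$. The multilinear polynomial $h$ is odd. Its coefficients of degree one are equal to $1$, and those of degree three vanish. As $|h_t|\le(1+t^2)^{N/2}$, we have $|h|\le4\sqrt N$. For $0<\eta\le1/(8\sqrt N)$,
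\[
P_\pm=(1-\eta^2)(P_0\pm\eta h\,\mathsf U)+\eta^2(1\pm\eta x_1)\,\mathsf D
\]
are therefore probability measures. Under $P_\pm$, the product of $j$ distinct coordinates has mean $(\pm\eta)^j$ for $j=1,2,3$. So the coordinates are three-wise independent with mean $\pm\eta$. The mixture is
\[
(P_++P_-)/2=(1-\eta^2)P_0+\eta^2\mathsf D ,
\]
and its $\chi^2$ divergence from $P_0$ is $\eta^4\chi^2(\mathsf D,P_0)\le4N\eta^4$.

Under the null, give every column the law $P_0$. Under the alternative, choose $P_+$ or $P_-$ for each column independently. Then $\|\mu\|^2=p\eta^2$, and the divergence is at most $\exp(4pN\eta^4)-1$. Taking $\eta^2=\min\{1/(64N),c/\sqrt{pN}\}$ proves the bound.

\emph{Lower bound for $k=2$.} Put $\varepsilon=(1-\alpha-\beta)/4$. If $d<16N/\varepsilon$, the bound follows from the case $k=3$. Assume that $d\ge16N/\varepsilon$. Let $f(v)\propto(1-v^2)^{(d-3)/2}$ be the density of the inner product of two independent uniform unit vectors in $\R^d$. If every off-diagonal entry of a random correlation matrix has density $f$, the isotropic vectors with this Gram matrix are uniform on the sphere and pairwise independent. We construct two such matrices, $\Gamma_0$ and $\Gamma_1$.

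For $0\le v\le1$ let $A(v)=(1-v)I+v\sigma\sigma^\top$, where $\sigma$ is a vector of independent uniform signs. Put $\Gamma_0=A(|\xi|)$, where $\xi$ has density $f$. Let
\[
\tau=(\varepsilon d)^{-1/2}\le1/4,\qquad s=c\min(N^{-1},d^{-1/2}),\qquad c\le1/8 .
\]
Let $\Omega$ be the event that $|\xi|\le\tau$ and that an independent trial with success probability $1-\varepsilon$ succeeds. As $\E(\xi^2)=1/d$, we have $P(\Omega)\ge1-2\varepsilon$. On $\Omega$ put $\Gamma_1=(\Gamma_0-sJ)/(1-s)$. This is a correlation matrix because $\Gamma_0\succeq\frac34I\succeq sJ$. The event $\Omega$ contributes to the density of each off-diagonal entry of $\Gamma_1$ the function
\[
f_1(u)=(1-\varepsilon)(1-s)f(v)1\{|v|\le\tau\},\qquad v=(1-s)u+s .
\]
For $|v|\le\tau$ we have
\[
\frac{1-v^2}{1-u^2}=1+\frac{s^2(1+v)-2sv}{1+v-2s}\le1+4(s^2+s\tau).
\]
Hence $f(v)/f(u)\le\exp(2c^2+2c/\sqrt\varepsilon)$, and $r=f-f_1\ge0$ if $c$ is small. The function $f(v)1\{|v|\le\tau\}$ is nonincreasing in $|v|$, so $r(u)\ge r(-u)$ for $u>0$.

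The complement of $\Omega$ has probability $\int r$. On it, choose $u\in(0,1)$ and let $\Gamma_1=A(u)$ with weight $2r(-u)\,du$, and $\Gamma_1=(1-u)I+uJ$ with weight $\{r(u)-r(-u)\}\,du$. This contributes $r$, so the entries of $\Gamma_1$ have density $f$.

Let $V_i^0$ and $V_i^1$ be the isotropic vectors for $\Gamma_0$ and $\Gamma_1$. Take $X_i=\sqrt d\,(0,V_i^0)$ under the null and $X_i=\sqrt d\,(\sqrt s,\sqrt{1-s}\,V_i^1)$ under the alternative. Both samples satisfy \ref{a:ind} and \ref{a:mom}, and the second has $\|\mu\|^2=ds$. Their Gram matrices coincide on $\Omega$. Since we need only consider functions of $XX^\top$, it follows that $\rho^2\ge ds$.
\end{proof}

\section{Asymptotic power}\label{sec:power}

In this section $\cK$ consists of all sets of size at most $k$. The graph on $\cE$ is complete for $k=2$, is the Kneser graph for $k=3$, and has no edges for $k\ge4$. For $n\ge4$ this gives $\vartheta=1$, $\vartheta=n-1$ \citep[proof of Theorem 13]{lovasz} and $\vartheta=\binom n2$, respectively. The separation corresponding to \eqref{eq:power} with $\Sigma=I_p$ is $(z_\alpha+z_\beta)\sqrt{2p}/n$.

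\begin{theorem}\label{thm:power}
Assume \ref{a:dim} and $n\to\infty$, and let $k\ge2$ possibly depend on $n$.
\begin{enumerate}[label=(\alph*)]
\item If $3\le k\le7$, then $\rho_G^2\sim\rho^2\sim\kappa\sqrt{p/\vartheta}$.
\item Let $\alpha,\beta<1/2$. Then $\rho_G^2\sim(z_\alpha+z_\beta)\sqrt{2p}/n$ if and only if $k\to\infty$.
\end{enumerate}
\end{theorem}

The proof applies Proposition \ref{prop:lift} to admissible vectors which are not Gaussian. Let $\gamma$ be the $N(0,1)$ density. Call a probability density $f$ \emph{$r$-normal} if $f/\gamma$ is bounded and continuous and the first $r$ moments of $f$ are those of $\gamma$. For $x\in\R^m$ put $T=m^{-1/2}\sum_ax_a$. Let $Q_f$ be the law on $\R^m$ with density $(f/\gamma)(T)$ with respect to $N(0,I_m)$.

\begin{lemma}[exact correction of the marginals]\label{lem:tilt}
Fix $r$, $s$ and an $r$-normal density $f$. For each $m$, let $\mathcal A$ be a family of subsets of $\{1,\ldots,m\}$ of size at most $s$, closed under taking subsets. Suppose that, for each $j>r$, the proportion $\pi_j$ of the $j$-element sets which belong to $\mathcal A$ tends to zero as $m\to\infty$. Then there is a law at total variation distance $o(1)$ from $Q_f$ under which $(x_a)_{a\in A}$ is standard Gaussian for every $A\in\mathcal A$.
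\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Expectations and norms are taken under $N(0,I_m)$, and $\phi=f/\gamma$. Divide $\R$ into $\ell\ge2$ intervals of equal Gaussian probability, and let $u_a$ be the label of the interval containing $x_a$. Let $\tilde x_a$ be $\E(x_a|u_a)$ scaled to unit variance, and put $\tilde T=m^{-1/2}\sum_a\tilde x_a$ and $F=\phi(\tilde T)$. As $\ell\to\infty$, both $\|T-\tilde T\|_2$ and $\|\phi(T)-F\|_1$ tend to zero uniformly in $m$. It is therefore enough to correct $F$ for each fixed $\ell$.

Let $\mathcal V$ be the span of the mean zero functions of $(u_a)_{a\in A}$, $A\in\mathcal A$, and let $\Pi$ be the orthogonal projection on $\mathcal V$. Let $w_j$ be the squared norm of the part of order $j$ in the Hoeffding decomposition of $F$. Since $F$ is symmetric,
\[
\|\Pi F\|_2^2=\sum_{j=1}^s\pi_jw_j .
\]
The terms with $j>r$ tend to zero because $F$ is bounded.

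For the other terms, let $H_j$ be the monic Hermite polynomials. By Newton's identities and the law of large numbers, $H_j(\tilde T)$ differs by $o(1)$ in $L^2$ from $m^{-j/2}\sum\tilde x_{a_1}\cdots\tilde x_{a_j}$, the sum being over distinct indices. This sum is purely of order $j$. As $f$ is $r$-normal, $\phi-1$ is a limit in $L^2(\gamma)$ of finite combinations $P$ of the $H_j$ with $j>r$. By the central limit theorem with convergence of moments, $\|F-1-P(\tilde T)\|_2\to\|\phi-1-P\|_{L^2(\gamma)}$. Hence $w_j\to0$ for $1\le j\le r$, and so $\|\Pi F\|_2\to0$.

By hypercontractivity \citep[Chapter 10]{odonnell}, every function $\psi$ of the labels of order at most $s$ satisfies $\|\psi\|_2\le C_{\ell,s}\|\psi\|_1$, with $C_{\ell,s}$ independent of $m$. So $|\E(F\psi)|\le\epsilon\|\psi\|_1$ for $\psi\in\mathcal V$, where $\epsilon=C_{\ell,s}\|\Pi F\|_2\to0$. By the Hahn--Banach theorem there is a function $F'$ of the labels with $|F'|\le\epsilon$ such that $F-F'$ is orthogonal to $\mathcal V$. The function $F-F'+\epsilon$ is nonnegative and orthogonal to $\mathcal V$, and its mean tends to one. After normalization it is the density of the required law.
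\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
First fix $k\ge3$, and let $r=\max(3,\lfloor k/2\rfloor)$. If $k\ge4$, let $m=\binom n2$, index $x$ by pairs, and put $z=x$. Let $\mathcal A$ consist of the sets of pairs which cover at most $k$ indices. If $j>r$, then $j$ random pairs cover $2j>k$ indices with probability tending to one, so $\pi_j\to0$. If $k=3$, let $m=n$, let $\mathcal A$ consist of all sets of size at most three, and put $z_{\{i,j\}}=x_{i+j\ ({\rm mod}\ n)}$. The three pairs in a triple then receive distinct coordinates of $x$. In both cases $m\sim\vartheta$, and Lemma \ref{lem:tilt} yields admissible vectors $z$.

Under $Q_f$ the variable $T$ has density $f$ and is independent of $x-\bar x\one$, whose law does not depend on $f$. Adding $\delta=\theta/\sqrt m$ to all coordinates of $x$ adds $\theta$ to $T$.

Suppose that $\liminf\rho_G^2/\sqrt{p/\vartheta}<\theta$, and let $f_0$ and $f_1$ be $r$-normal. Proposition \ref{prop:lift} then gives tests of $f_0$ against $f_1(\cdot-\theta)$ with error probabilities at most $\alpha+o(1)$ and $\beta+o(1)$. Consequently, for all $\lambda_0,\lambda_1>0$,
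\begin{equation}\label{eq:scalar}
\int\min\{\lambda_0f_0(t),\lambda_1f_1(t-\theta)\}\,dt\le\lambda_0\alpha+\lambda_1\beta .
\end{equation}

(a) Here $r=3$. By Theorem \ref{thm:main} it suffices to contradict \eqref{eq:scalar} for $0<\theta<\kappa$. Put $t_0=\theta\beta/(\alpha+\beta)$ and $t_1=t_0-\theta$. Then
\[
\alpha(1+t_0^2)+\beta(1+t_1^2)=\alpha+\beta+\frac{\theta^2\alpha\beta}{\alpha+\beta}<1 ,
\]
so we can choose $\lambda_i>1+t_i^2$ with $\lambda_0\alpha+\lambda_1\beta<1$.

Any numbers $m_0,\ldots,m_3$ with $m_0>0$ and $m_0m_2>m_1^2$ are the moments of order $0,\ldots,3$ of a nonnegative continuous function with compact support. Indeed, two-point laws have arbitrary mean, variance and third central moment, and they can be convolved with a narrow symmetric bump. Let $b$ be a continuous density supported close to zero. The moments of $\gamma-b(\cdot-t_i)/\lambda_i$ satisfy the two strict inequalities, since $m_0m_2-m_1^2$ is close to $1-(1+t_i^2)/\lambda_i$. Hence there are $3$-normal densities $f_i\ge b(\cdot-t_i)/\lambda_i$. For these, the left side of \eqref{eq:scalar} is at least $\int b=1$, a contradiction.

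(b) Suppose that $k$ is bounded along a subsequence. Since $\rho_G$ is nonincreasing in $k$, we may fix $k\ge4$. Let $\theta_0=z_\alpha+z_\beta$, $\lambda_0=\gamma(z_\beta)/\gamma(z_\alpha)$ and $\lambda_1=1$. The indicator of $(z_\alpha,\infty)$ is not a polynomial. So there is a continuous $h$ with compact support, orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $r$, with $\int_{z_\alpha}^\infty h\gamma>0$.

Take $f_0=(1+\epsilon h)\gamma$ and $f_1=\gamma$. At $\theta=\theta_0$ and $\epsilon=0$, equality holds in \eqref{eq:scalar}, and the derivative of the left side in $\epsilon$ is $\lambda_0\int_{z_\alpha}^\infty h\gamma>0$. Thus \eqref{eq:scalar} fails for a small $\epsilon>0$ and, by continuity, for some $\theta>\theta_0$. This proves necessity.

Now let $k\to\infty$. The lower bound is in Theorem \ref{thm:main}. Divide the average of the $X_i^\top X_j$, $i\neq j$, by $\sqrt{p/\vartheta}$, and write the result as $\theta+T_1+T_2$. Here $\theta=\|\mu\|^2\sqrt{\vartheta/p}$, and $T_1$ and $T_2$ are linear and quadratic in the $Z_i$. We have $\E(T_1^2)\le4\theta\sqrt{\vartheta/p}=o(\theta)$.

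The moments of $T_2$ up to order $k/2$ are the same as for an i.i.d.\ Gaussian sample. For such a sample, $T_2$ is a centered quadratic form in standard Gaussian variables, with variance at most one and eigenvalues at most $p^{-1/2}$ in absolute value. Its cumulants of order three and higher tend to zero. By the method of moments, every limit law of $T_2$ in our model is $N(0,\sigma^2)$ with $0\le\sigma\le1$. Hence, for any $\epsilon>0$, the critical value $z_\alpha+\epsilon$ eventually gives size at most $\alpha$, and power at least $1-\beta$ for all $\theta\ge\theta_0+3\epsilon$.
\end{proof}

\section{Martingale-type conditions}\label{sec:mart}

A martingale argument such as that of \citet{cho} computes the variance from conditional means and covariances alone. We now assume only conditions of this kind. Let $\mathcal L$ be a nonempty list of pairs $(i,S)$, with $S$ nonempty and $i\notin S$, and write $X_S=(X_j)_{j\in S}$.
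\begin{enumerate}[label=(A\arabic*),start=5]
\item\label{a:mart} For every $(i,S)\in\mathcal L$, $\E(X_i|X_S)=\mu$ and $\Cov(X_i|X_S)\preceq I_p$.
\end{enumerate}
For example, $S$ may be the past of $i$, or the set of non-neighbours of $i$ in a dependency graph.

Let $\cE$ now consist of the pairs $ij=\{i,j\}$ such that $j\in S$ for some $(i,S)\in\mathcal L$. Let $\mathcal F$ be the set of matrices $C\succeq0$ indexed by $\cE$ with the following property. There is an $n\times n$ correlation matrix $R$ vanishing on $\cE$ such that, for every $(i,S)\in\mathcal L$,
\begin{equation}\label{eq:F}
C_{ij,f}=0\quad(j\in S,\ f\in\cE,\ f\subset S),\qquad (C_{ij,ik})_{j,k\in S}\preceq R_{SS}.
\end{equation}
Define $v=\max\{t:\ C\succeq tJ\mbox{ for some }C\in\mathcal F\}$. This is a semidefinite program, and $0<v\le1$.

\begin{theorem}\label{thm:mart}
If $p>36n^2$, the minimax separation $\rho^2_{\mathcal L}$ of the model defined by \ref{a:mom} and \ref{a:mart} satisfies $\rho^2_{\mathcal L}\asymp\sqrt{pv}$.
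\end{theorem}

If $\mathcal L$ consists of all $(i,S)$ with $S\cup\{i\}\in\cK$, then $v=1/\vartheta$. The order $n^2$ cannot be lowered, since for the list of all $(i,\{j\})$ we have $v=1$ and $\rho^2_{\mathcal L}=O(p/n)$.

\begin{proof}
\emph{Upper bound.} For every law in the model, $p^{-1}\Cov(y)$ belongs to $\mathcal F$, where $y_{ij}=Z_i^\top Z_j$. To see this, condition on $X_S$ and take $R_{jk}=p^{-1}\E(Z_j^\top Z_k)$ for $j\ne k$. The set $\mathcal F$ is compact and convex and contains $I$, and $v=\max_{C\in\mathcal F}\min_{a^\top\one=1}a^\top Ca$. By the minimax theorem there is a vector $a$ with $a^\top\one=1$ and $a^\top Ca\le v$ for all $C\in\mathcal F$. The statistic $\sum_{ij\in\cE}a_{ij}X_i^\top X_j$ has mean $\|\mu\|^2$, and its quadratic part has variance at most $pv$.

Let $A=\Lambda(a)$. For some correlation matrix $R'$ vanishing on $\cE$, the linear part has variance at most
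\[
\|\mu\|^2\one^\top AR'A\one\le n\|\mu\|^2\tr(AR'A).
\]
A scalar Gaussian sample with covariance matrix $\bar R=(I+R')/2$ satisfies \ref{a:mom} and \ref{a:mart}. Therefore $v\ge\frac12\tr(A\bar RA\bar R)\ge\frac14\tr(AR'A)$. Lemma \ref{lem:two} applies with the standard deviation bound $\sqrt{pv}+2\sqrt{nv}\,\|\mu\|$. Since $4nv\le\sqrt{pv}$, the upper bound follows.

\emph{Lower bound.} Let $C$ and $R$ attain $v$, let $z$ be $N(0,C)$, and let $0\le\delta\le1$. Put $x_e=\exp(C_{ee}/2)\sin(z_e+\delta)$. Then $|x_e|<2$, $\E(x_e)=\sin\delta$, and
\[
\Cov(x_e,x_f)=\cos^2\delta\,\sinh C_{ef}+\sin^2\delta\,(\cosh C_{ef}-1).
\]
Define $\tilde R=I+\sum_{m\ge1}R^{\circ m}/m!$, where the powers are entrywise. This matrix vanishes on $\cE$, has diagonal entries $\exp(1)$, and satisfies $\tilde R\succeq I$. Entrywise powers preserve the order of positive semidefinite matrices. So, for $(i,S)\in\mathcal L$, \eqref{eq:F} shows that the covariance matrix of $(x_{ij})_{j\in S}$ is at most $\tilde R_{SS}$. Let
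\[
\Gamma=d\tilde R+\sqrt d\,\{\Lambda(x)-(\sin\delta)J\}.
\]
The second term has norm at most $3n\sqrt d\le d/2$, so $2\Gamma\succeq d\tilde R$. Let $Z_1,\ldots,Z_n$ now be the isotropic vectors in $\R^d$ with Gram matrix $\Gamma$.

Fix $(i,S)\in\mathcal L$, and let $Z_S$ be the matrix with rows $Z_j^\top$, $j\in S$. The law of $Z_S$ given $z$ depends only on $(z_f)_{f\subset S}$, which is independent of $(z_{ij})_{j\in S}$ by \eqref{eq:F}. Hence the vector $\Gamma_{Si}=\sqrt d\,(x_{ij}-\sin\delta)_{j\in S}$ is independent of $Z_S$. It has mean zero and covariance matrix at most $d\tilde R_{SS}\preceq2\Gamma_{SS}$, and $\Gamma_{SS}=Z_SZ_S^\top$. Given $z$ and $Z_S$,
\[
Z_i=Z_S^\top\Gamma_{SS}^{-1}\Gamma_{Si}+\zeta,
\]
where $\zeta$ is uniform on a sphere in the orthogonal complement of the rows of $Z_S$, with $\|\zeta\|^2\le d\exp(1)$. It follows that $\E(Z_i|Z_S)=0$ and
\[
\Cov(Z_i|Z_S)\preceq2P+\frac{d\exp(1)}{d-n}(I_d-P)\preceq3I_d,
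\]
where $P$ is the projection on the row space of $Z_S$.

Thus $X_i=3^{-1/2}(d^{1/4}\sqrt{\sin\delta},Z_i)$ satisfies \ref{a:mom} and \ref{a:mart}, with $\|\mu\|^2=\sqrt d\,(\sin\delta)/3$. Its Gram matrix $\{d\tilde R+\sqrt d\,\Lambda(x)\}/3$ is a fixed function of $z+\delta\one$. As $C\succeq vJ$, testing $\delta=0$ against $\delta=\theta\sqrt v$ is at least as hard as testing $N(0,1)$ against $N(\theta,1)$. Taking $\theta=\min\{1,(z_\alpha+z_\beta)/2\}$ completes the proof.
\end{proof}

\section{Concluding remarks}

We close with some comments on the scope of the results.

First, strict stationarity, as assumed by \citet{ayyala}, does not change the rates in Theorem \ref{thm:rates}. Carry out the constructions with a large fixed multiple of $N$, and repeat each vector $M+1$ times. Then concatenate independent copies of this block, with the same $\mu$, and choose the origin uniformly. The marginal laws are equal, so \ref{a:ind} is preserved, and the sample falls within one block with probability close to one.

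Second, the statistic $U$ can be much better than any use of an independent subsample. Let $\cK$ consist of the stable sets of a dependency graph. Suppose that the degree four sum-of-squares relaxation of the stable set problem has value $m>1$, with pseudo-expectation $\tilde\E$. Then $B_{ij,kl}\propto\tilde\E(x_ix_jx_kx_l)$ is feasible in \eqref{eq:theta}, and two applications of the Cauchy--Schwarz inequality give $\vartheta\ge m(m-1)/2$. For a uniformly random graph, $m\ge\sqrt n/(\log n)^{O(1)}$ with high probability \citep{hopkins}. Hence $\vartheta\ge n/(\log n)^{O(1)}$, although every stable set has only $O(\log n)$ elements.

Finally, we list what has not been shown.
\begin{enumerate}
\item The results concern the worst case under a known upper bound on the covariance matrices. They do not describe adaptation to weaker dependence. If the marginal law is known up to location, the norms $\|X_i\|$ are also informative, and the rates can differ.
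\item For a general $\cK$, the lower bound with exact independence is proved only for $n\le p^{1/7}$. We do not claim that this exponent is the best possible.
\item The upper bound in Theorem \ref{thm:mart} applies when $X_i$ is independent of $X_S$ for all $(i,S)\in\mathcal L$. For a general list, the matching lower bound is proved only for the larger model \ref{a:mart}.
\end{enumerate}

\end{document}
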